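\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\1}{\mathbf 1}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\bP}{\mathbf P}
\newcommand{\bE}{\mathbf E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cen}{\operatorname{cen}}
\newcommand{\cH}{\mathcal H}
\newcommand{\cU}{\mathcal U}
\newcommand{\cR}{\mathcal R}
\newcommand{\bx}{\mathbf x}
\newcommand{\dd}{\,\mathrm d}

\title{Estimating Community Boundaries in\\ Anonymized Geometric Random Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A vertical line $x=p$ splits $N$ uniform points of the unit square into two communities. Points are joined within distance $R_N$ inside a community, and within distance $R_N'$ across the line. Ameen and Maitra showed that $p$ can be estimated from the locations and the graph if and only if $N^2|R_N^3-(R_N')^3|\to\infty$. For a fixed ratio $R_N'/R_N\ne1$, this means $R_N\gg N^{-2/3}$. We ask what happens when the graph is anonymized, so that the statistician has all the locations and the whole graph, but not the correspondence between them. For a fixed ratio, the threshold moves to $R_N\gg N^{-127/229}$ if $R_N'<R_N$, and to $R_N\gg N^{-66/119}$ if $R_N'>R_N$. These exponents come from counting small unit disk graphs, and they differ because of the single graph $K_{2,3}$. More generally, when the mean degree is polynomially small and $R_N'=O(R_N)$, we give a necessary and sufficient condition for consistent estimation, together with the optimal rate. At constant mean degree, anonymization raises the threshold below the percolation point and leaves it unchanged above it.
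\end{abstract}

\section{Introduction}

We ask whether the border between two communities can be located after their network has been anonymized. The model is that of Ameen and Maitra \cite{AM}. Let $X_1,\dots,X_N$ be independent uniform points of $[0,1]^2$, and let $R_N,R_N'\ge0$ be known radii. A pair of points \emph{crosses} $q\in[0,1]$ if exactly one of the two has first coordinate at most $q$. Let $G_q$ be the graph on these points in which a pair is an edge when its distance is at most
\[
R_N'\quad\text{if it crosses }q,\qquad\qquad R_N\quad\text{otherwise.}
\]
The network is $G_p$ for an unknown $p\in(0,1)$, and $G_0$ is the ordinary random geometric graph. Put
\[
s_N=\min\{R_N,R_N'\},\qquad t_N=\max\{R_N,R_N'\},\qquad b_N=t_N^3-s_N^3 .
\]
As in \cite{AM}, a pair is \emph{informative} if its distance lies in $(s_N,t_N]$. The graphs $G_q$ and $G_0$ differ exactly on the informative pairs that cross $q$.

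Suppose that $t_N\le1/4$ and that the locations and the adjacency matrix are both observed. The main theorem of \cite{AM} says that $p$ can then be estimated consistently if and only if $N^2b_N\to\infty$. The estimator looks up the edge indicator of each informative pair, so it must know which vertex sits at which location. We withhold this knowledge and nothing else. Our data are
\[
\mathcal D_N^\circ=\big((X_i)_{i=1}^N,\ [G_p]\big),
\]
where $[G]$ is the isomorphism class of $G$. Equivalently, the vertices are relabeled by a secret uniform permutation before the adjacency matrix is released. One may think of a public map of households, together with a contact network from which the names have been removed.

\subsection{Objectives, Estimator and Main Results}

An estimator $\widetilde p_N$ is a function of $\mathcal D^\circ_N$. It is \emph{consistent} if $\widetilde p_N\to p$ in $\PP_p$-probability for each fixed $p\in(0,1)$. We assume throughout that
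\[
0<R_N\to0\qquad\text{and}\qquad \rho_N:=R_N'/R_N\le\bar\rho
\]
for a constant $\bar\rho\ge1$. We often drop the index $N$.

\paragraph{Estimator.}
We keep the boundaries that reproduce the observed graph up to isomorphism:
\[
\widehat{\mathcal C}_N=\{q\in[0,1]:G_q\cong G_p\},\qquad
\widehat p_N=\tfrac12\big(\inf\widehat{\mathcal C}_N+\sup\widehat{\mathcal C}_N\big).
\]

\paragraph{Main results.}
A \emph{unit disk graph} is a graph whose vertices can be placed in the plane so that its edges are the pairs at distance at most $1$. Let $d_k$ be the number of connected unit disk graphs on $k$ vertices, up to isomorphism. Lemma~\ref{lem:five} gives
\[
d_2=1,\qquad d_3=2,\qquad d_4=6,\qquad d_5=20 .
\]
For a finite configuration $\bx=(x_1,\dots,x_k)$ in the plane, let $G^\rho(\bx)$ be the graph with radius $\rho$ across the vertical axis and radius $1$ otherwise. Let $\kappa(\rho)$ be the Lebesgue measure of
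\[
\big\{\bx\in(\mathbb R^2)^5:\ x_1^{(2)}\in[0,1],\ G^\rho(\bx)\cong K_{2,3}\big\}.
\]
We shall see that $\kappa(\rho)>0$ exactly when $\rho>1$. Define
\[
\lambda_N=NR_N^2,\qquad m_k=N^2b_N\,\lambda_N^{k-2},\qquad m_*=\kappa(\rho_N)\,N^5R_N^9 .
\]
In a sparse graph, $m_k$ is the order of the number of $k$-vertex components that the boundary disturbs, and $m_*$ is the order of the number of components $K_{2,3}$. Fix an integer $K\ge5$ and set
\[
\Gamma_N=R_N\,(1+m_3)^{1/2}(1+m_*)^{1/2}\prod_{k=4}^K(1+m_k)^{d_k/2},
\qquad
\Delta_N=\frac{R_N}{m_3}=\frac1{N^3R_Nb_N}.
\]

\begin{theorem}\label{thm:sparse}
Assume $\lambda_N=O(1)$. There is a constant $C$, depending only on $K$, $\bar\rho$ and $\sup_N\lambda_N$, for which the following holds.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $\Gamma_N\to\infty$, then $\widehat p_N$ is consistent. Moreover, for all $p\in(0,1)$ and all fixed $M\ge1$,
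\[
\PP_p\big(|\widehat p_N-p|>M\Delta_N\big)\le \frac{C}{\sqrt M}+o(1).
\]
\item If $N\lambda_N^K\to0$ and $\Gamma_N\not\to\infty$, then no estimator is consistent.
\item If $N\lambda_N^K\to0$ and $\Gamma_N\to\infty$, then the rate $\Delta_N$ is optimal: for every estimator and every fixed $\theta\in(0,1)$,
\[
\int_0^1\PP_p\big(|\widetilde p_N-p|\le\theta\Delta_N\big)\dd p\le C\theta^{1/4}+o(1).
\]
\end{enumerate}
\end{theorem}

If $\lambda_N\le N^{-\eta}$ for some $\eta>0$, one may take $K>1/\eta$, and then $\Gamma_N\to\infty$ is necessary and sufficient. The rate $\Delta_N$ is slower than that of \cite{AM} by a factor of order $1/\lambda_N$. The exponents in the abstract are derived in Corollary~\ref{cor:cases}.

Our second theorem treats larger degrees. Let $\lambda_c$ be the critical intensity for percolation of a planar Poisson process in which points are joined within distance $1$.

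\begin{theorem}\label{thm:perc}
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $\liminf\lambda_N>\lambda_c$, then a consistent estimator exists if and only if $N^2b_N\to\infty$, and in that case $\widehat p_N$ is consistent.
\item If $\limsup\lambda_N<\lambda_c$, then there is $c>0$, depending only on $\limsup\lambda_N$, such that no estimator is consistent when $N^2b_N\le c\log N$.
\end{enumerate}
\end{theorem}

\begin{remark}[The meaning of $\Gamma_N$]
A sparse anonymized graph is just a list of how many components it has of each type. Knowing the locations, we can subtract the corresponding list for $G_0$. The difference is spread over about
\begin{equation}\label{eq:V}
V=(1+m_*)^{1/2}\prod_{k=2}^K(1+m_k)^{d_k/2}
\end{equation}
values. Its law does not depend on $p$, but it acts as a fingerprint against which each candidate $q$ can be checked. The candidates produce at most about $\sqrt{(1+m_2)(1+m_3)}/R$ different fingerprints, and $\Gamma_N$ is the ratio of $V$ to this number.
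\end{remark}

\begin{remark}[Computation]
There are at most $N+1$ different graphs $G_q$. Our upper bounds compare them with $G_p$ only through counts of small components and sizes of graph-distance spheres. They are therefore also attained in polynomial time.
\end{remark}

\subsection{Related literature}

The closest work is \cite{AM}, from which we take the model, the informative pairs and the midpoint of a feasible set. Its outlook mentions hiding the locations altogether, which is a different problem from ours. Geometric block models with independently assigned communities are studied in \cite{ABS,GJ}, and the recovery of locations from the graph alone in \cite{DMM,DDHM}. Work on de-anonymization \cite{NS} and geometric graph matching \cite{WWXY,HJLL} aims to recover the hidden correspondence. That is impossible when $\lambda_N\to0$, since almost all vertices are then isolated. Our question is closer in spirit to parameter estimation from a broken sample \cite{DG} and to unlabeled sensing \cite{UHV}. We know of no earlier result on boundary estimation in this setting.

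Several of our tools are borrowed. Penrose and Peres \cite{PP} used shielded boxes to extract independent summands from geometric counts. We combine this device with a Fourier bound on concentration functions in the style of Hal\'asz \cite{Hal}. Identifying vertices by their distance sequences goes back to Bollob\'as \cite{Bol}. It is well known that $K_{2,3}$ is not a unit disk graph; see \cite{AZ}. We refer to \cite{Pen} for component counts and percolation, and to \cite{LP} for the Mecke formula.

\section{Preliminaries: Small configurations}

Write $\epsilon=|1-\rho^3|=b/R^3$, so that
\begin{equation}\label{eq:scales}
m_k=\epsilon\lambda^k/R,\qquad m_*=\kappa(\rho)\lambda^5/R,\qquad t^2-s^2\le\epsilon R^2 .
\end{equation}
Until the end of Section~\ref{sec:sparse}, the constants $c,C>0$ depend only on $K$, $\bar\rho$ and an upper bound for $\lambda$. Our first lemma describes the components that can occur.

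\begin{lemma}[Possible components]\label{lem:five}
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\kappa(\rho)>0$ if and only if $\rho>1$.
\item The only connected graph on at most five vertices that is not a unit disk graph is $K_{2,3}$.
\item Let $k\le K$. The set of $\bx\in(\mathbb R^2)^k$ with $x_1^{(2)}\in[0,1]$, for which $G^\rho(\bx)$ is connected but is not a unit disk graph, has measure at most $C\epsilon^2$. In particular, $m_*\le C\epsilon m_5$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let the parts of $K_{2,3}$ be $\{u,v\}$ and $\{x,y,z\}$. For $\rho>1$, define $\phi\in(0,\pi/2)$ by $2\rho\sin(\phi/2)=0.9$. For small $\eta>0$, take
\[
u=(0,0),\quad v=(\rho+\eta,0),\quad x=(\rho-1+2\eta,0),\quad y,z=(\rho-\eta)(\cos\phi,\pm\sin\phi),
\]
and put the boundary at abscissa $\eta$, so that $u$ is alone in its community. Then $u$ is adjacent to $x,y,z$ but not to $v$, and $\|v-x\|<1$. As $\eta\to0$,
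\[
\|v-y\|\to0.9,\qquad \|y-z\|\to1.8\cos(\phi/2)>1,\qquad \|x-y\|^2\to1+2\rho(\rho-1)(1-\cos\phi)>1 .
\]
So the graph is $K_{2,3}$. All inequalities are strict, and hence $\kappa(\rho)>0$.

Now let $\rho\le1$, and suppose that five points, no three collinear, give $K_{2,3}$. Write $r(\cdot,\cdot)\in\{\rho,1\}$ for the radius that applies to a pair. Consider two of $x,y,z$, say $x$ and $y$, on the same side of the line $uv$. If $u,v,x,y$ are in convex position, we may assume that the segments $uy$ and $vx$ intersect. The triangle inequality then gives
\[
r(u,v)+r(x,y)<\|u-v\|+\|x-y\|\le\|u-y\|+\|v-x\|\le r(u,y)+r(v,x).
\]
The closed walk $u,v,x,y,u$ crosses the boundary an even number of times. Hence $uv$ and $xy$ cross it, while $uy$ and $vx$ do not. This puts two intersecting segments on opposite sides of the boundary, which is impossible.

We may therefore assume that $y$ lies in the triangle $uvx$. Then
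\[
r(x,y)<\|x-y\|\le\max\{r(x,u),r(x,v)\}.
\]
So $\rho<1$, the points $x$ and $y$ are in different communities, and $x$ is in the community of, say, $u$. By convexity, $v$ is in the community of $y$. Three points cannot be in pairwise different communities, so $z$ lies on the other side of the line $uv$. Two cases remain.
\begin{itemize}
\item Case 1: $z$ is in the community of $v$. Choose $w$ on the segment $ux$ with $\|x-w\|\le\rho$ and $\|u-w\|\le1-\rho$. The triangle $vxw$ lies within distance $\rho$ of $x$. Since $\|z-u\|\le\rho$, the triangle $uvw$ lies within distance $1$ of $z$. One of these triangles contains $y$.
\item Case 2: $z$ is in the community of $u$. Then $x,u,z$ are all across the boundary from $v$, and the ray $vu$ lies between the rays $vx$ and $vz$. So the part of the triangle $uvx$ on $v$'s side of the boundary lies in the triangle $vxz$. This part contains $y$, whence $\|y-x\|+\|y-z\|\le\|v-x\|+\|v-z\|\le2\rho$.
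\end{itemize}
In both cases $y$ is adjacent to $x$ or to $z$, a contradiction.

\medskip\noindent
(ii) After a slight contraction, a unit disk realization has no distance equal to $1$, and is then stable under perturbation. So $\kappa(1)=0$ shows that $K_{2,3}$ is not a unit disk graph.

There are $1,2,6,21$ connected graphs on $2,3,4,5$ vertices. Vertices with equal closed neighborhoods may share a location, so it suffices to realize the graphs with no two such vertices. Those on at most four vertices are $K_1$, $P_3$, $P_4$, $K_{1,3}$ and $C_4$, which are induced subgraphs of the square lattice. On five vertices there are ten besides $K_{2,3}$:
\begin{itemize}[nosep]
\item $P_5$, $K_{1,4}$, the fork and $C_4$ with a pendant edge are induced in the square lattice;
\item the bull and the gem are induced in the triangular lattice;
\item the dart and the wheel are induced in $\mathbb Z^2$ with connection radius $3/2$;
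\item $C_5$ is a regular pentagon, and the house is a square with an equilateral roof.
\end{itemize}

\medskip\noindent
(iii) If at most one pair has its distance between $\rho$ and $1$, then $G^\rho(\bx)$ is the geometric graph of radius $\rho$ or of radius $1$, and so is a unit disk graph. Thus there are two such pairs. Extend them to a spanning tree whose edges have length at most $\bar\rho$. Some pair must cross the axis, so $x_1$ lies in a bounded set. Now integrate along the tree. Two of its edges are confined to an annulus of area $\pi|1-\rho^2|\le\pi\epsilon$, which gives the bound.
\end{proof}

Let $\cH$ be the set of isomorphism classes of connected graphs with $2$ to $K$ vertices, and let $\cU\subset\cH$ consist of the unit disk graphs. Write $|H|$ for the number of vertices of $H$. The \emph{census} $\cen(G)\in\mathbb Z^{\cH}$ lists the number of components of $G$ of each type in $\cH$. Put
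\[
\zeta(\bx)=\cen(G^\rho(\bx))-\cen(G^1(\bx)).
\]
The next lemma shows that the boundary can move the census in every direction of $\mathbb Z^{\cU}$.

\begin{lemma}[Switches]\label{lem:switch}
There is a basis $(w_H)_{H\in\cU}$ of the lattice $\mathbb Z^{\cU}$ with the following property. For all $H\in\cU$, $\rho\in[0,\bar\rho]\setminus\{1\}$ and $v\in(0,1]$, there are two subsets of $([-K,v]\times[-K,K])^{|H|}$, each of measure at least $c\epsilon v$, on which $\zeta$ takes constant values that differ by $w_H$.
\end{lemma}

\begin{proof}
Take a generic unit disk realization $y_1,\dots,y_k$ of $H$, with $y_1$ rightmost. Move $y_1$ to the right. All distances from $y_1$ increase, and we stop when the first edge, say $e=y_1y_2$, reaches length $1$. By genericity, no other distance equals $1$. Translate $y_1$ to the origin, and let
\[
w_H=\cen(H)-\cen(H-e).
\]
The components of $H-e$ are unit disk graphs with fewer edges than $H$. So, when $\cU$ is ordered by number of edges, the vectors $w_H$ form a unitriangular matrix, and hence a basis.

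By perturbing $y_3,\dots,y_k$, make a second such configuration, so that the two have no common value among the distances $\|y_1-y_j\|$, $j\ge3$. Then there is $\eta\in(0,1)$, depending only on $H$, such that for each $\rho$ one of the two configurations has the following properties. The distances $\|y_1-y_j\|$, $j\ge3$, are at least $3\eta$ away from $\rho$; all distances except $\|y_1-y_2\|$ are at least $3\eta$ away from $1$; and $y_j^{(1)}<-\eta$ for $j\ge2$. For that configuration, let $A^\pm$ be the set of $\bx$ with
\[
\max_j\|x_j-y_j\|<\eta,\qquad 0<x_1^{(1)}<v,\qquad 0<\pm\big(\|x_1-x_2\|-1\big)<|1-\rho| .
\]
Both sets have measure at least $c\min\{v,\eta\}\min\{|1-\rho|,\eta\}\ge c\epsilon v$. The graph $G^\rho(\bx)$ is constant on $A^+\cup A^-$, whereas $G^1(\bx)$ is $H$ on $A^-$ and $H-e$ on $A^+$.
\end{proof}

\section{Technical lemmas on the component census}

We write $\bP$, $\bE$ and $\Var$ for the model in which the points form a Poisson process of intensity $N$ on the square, and keep $\PP$ and $\EE$ for exactly $N$ points. Conditioning on the number of points gives $\PP\le C\sqrt N\,\bP$. For a region $A$ of area $|A|\le1/2$, more is true. The density of $\PP$ with respect to $\bP$, at a configuration of $n$ points in $A$, is
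\[
\Pr\{\mathrm{Poi}(N-N|A|)=N-n\}\big/\Pr\{\mathrm{Poi}(N)=N\}.
\]
By Stirling's formula, this is bounded above, and it is bounded below when $n=N|A|+O(\sqrt N)$. So for a function $F\ge0$ of the points in $A$, and for large $N$,
\begin{equation}\label{eq:depois}
\EE F\le C\,\bE F,\qquad\text{and}\qquad \EE F\ge c(\eta)>0\ \text{ if }F\le1\text{ and }\bE F\ge\eta>0 .
\end{equation}

The fingerprint of a candidate boundary $q$ is
\[
Z(q)=\cen(G_q)-\cen(G_0)\in\mathbb Z^{\cH}.
\]
A \emph{cluster} is a component of the geometric graph of radius $t$. A component of $G_q$ or $G_0$ that is not common to both contains an endpoint of an informative pair crossing $q$. Hence $Z(q)$ depends only on the points within distance
\[
\ell=(K+1)\bar\rho R
\]
of the line $x=q$. In the next two lemmas, $\lambda=O(1)$ and $N$ is large. The first bounds the number of values that $Z$ takes.

\begin{lemma}[Fluctuations and range]\label{lem:range}
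\begin{enumerate}[label=\textup{(\roman*)}]
\item Let $q\in[\ell,1-\ell]$. Then $\Var Z_H(q)\le Cm_{|H|}$ for $H\in\cU$, and $\Var Z_{K_{2,3}}(q)\le Cm_*$. Every other $H\in\cH$ satisfies $\bP(Z_H(q)\ne0)\le C\epsilon m_6$.
\item Suppose $m_3\ge1$, and write $Z(I)=\{Z(q):q\in I\}$. If $I\subset[t,1-t]$ is an interval of length at most $\Delta$, then $\bE|Z(I)|\le C/\sqrt\lambda$. Moreover, $\bE|Z([0,1])|\le C/(\Delta\sqrt\lambda)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $2\le k\le K$, let $W_k(Q)$ count the ordered informative pairs $(x,y)$ with $x\in Q$ whose cluster has at least $k$ points. Let $Q$ be a rectangle with sides at most $3\ell$, and let $n$ be the number of points within distance $\ell$ of $Q$. Then $W_k(Q)\le n^2\1\{n\ge k\}$, and $n$ is Poisson with mean at most $C\lambda$. The Mecke formula and \eqref{eq:scales} give
\begin{equation}\label{eq:W}
\bE W_k(Q)^2\le N^2|Q|\,\pi\epsilon R^2\,\bE\big[(n+2)^2\1\{n\ge k-2\}\big]\le Cm_k|Q|/R .
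\end{equation}
Cut the square into $\lceil1/R\rceil$ equal horizontal slabs, indexed by $j$. Each quantity indexed by $j$ below depends only on the points within distance $\ell$ of slab $j$. These quantities therefore split into boundedly many families, each consisting of independent variables.

\medskip\noindent
(i) Write $Z_H(q)=\sum_jD_j$ by assigning each component to the slab of its lowest vertex. Then $\Var Z_H(q)\le C\sum_j\bE D_j^2$. We have $|D_j|\le W_{|H|}(Q)$, where $Q$ is the set of points within distance $t$ of the line $x=q$ and within distance $\ell$ of slab $j$. So \eqref{eq:W} gives $\bE D_j^2\le Cm_{|H|}R$, which proves the first claim.

If $H\notin\cU$, then only $G_q$ can have components of type $H$. For $H=K_{2,3}$, the variable $D_j^2$ is at most $n$ times the number of five-tuples that induce $K_{2,3}$ and have their lowest vertex in slab $j$. The Mecke formula gives $\bE D_j^2\le C\kappa(\rho)\lambda^5=Cm_*R$. The remaining graphs $H$ have $|H|\ge6$, and Lemma~\ref{lem:five}(iii) gives $\bE Z_H(q)\le C\epsilon^2\lambda^{|H|}/R\le C\epsilon m_6$.

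\medskip\noindent
(ii) Let $I=[q_0,q_1]$, and let $Q_j$ be the part of $I\times[0,1]$ in slab $j$. Let $Y(q)$ be the number of informative pairs crossing $q$. Both $Z$ and $Y$ jump only when $q$ passes an endpoint of an informative pair. If that pair is a whole cluster, then only $Z_{K_2}$ moves, and its jump is $\operatorname{sign}(\rho-1)$ times the jump of $Y$. Consequently,
\[
|Z(I)|\le\Big(1+\sum_jW_3(Q_j)\Big)\Big(1+2\sup_{q\in I}|Y(q)-Y(q_0)|\Big).
\]
By \eqref{eq:W}, $\sum_j\bE W_3(Q_j)^2\le Cm_3\Delta/R=C$. So the first factor has bounded mean and variance.

For the second factor, note that $\bE Y$ is constant on $[t,1-t]$. Write
\[
Y(q)-Y(q_0)=\sum_jF_j^+(q)-\sum_jF_j^-(q),
\]
where $F_j^+(q)$, respectively $F_j^-(q)$, counts the informative pairs whose left, respectively right, endpoint lies in slab $j$ with abscissa in $(q_0,q]$. For independent nondecreasing right-continuous processes $F_j$ with $F_j(q_0)=0$, one has the standard bound
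\[
\bE\sup_{q\in I}\Big|\sum_j\big(F_j(q)-\bE F_j(q)\big)\Big|^2\le16\sum_j\bE F_j(q_1)^2 .
\]
To see this, first symmetrize with independent random signs $\sigma_j$, at the cost of a factor $4$. Given the $F_j$, write $F_j(q)=F_j(q_1)\Pr(\tau_j\le q)$ with auxiliary random times $\tau_j$. Then apply Jensen's inequality, followed by Doob's inequality for the martingale $\sum_j\sigma_jF_j(q_1)\1\{\tau_j\le q\}$ with the $\tau_j$ fixed.

Since $F_j^\pm\le W_2(Q_j)$, the second factor has second moment at most $C(1+m_2\Delta/R)\le C/\lambda$. The first claim follows by the Cauchy--Schwarz inequality. For the second, cover $[t,1-t]$ by intervals of length at most $\Delta$. By \eqref{eq:W}, the expected number of jumps of $Z$ outside $[t,1-t]$ is at most $Cm_2=CN^{-1/2}/(\Delta\sqrt\lambda)$.
\end{proof}

The next lemma shows that the true fingerprint is hard to imitate.

\begin{lemma}[Anti-concentration]\label{lem:anti}
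Let $p\in[2\ell,1-2\ell]$ and $0<h\le\ell$. Let $\cR\subset\mathbb Z^{\cH}$ be a random set determined by $(Z(q))_{q\ge p+h}$. Then
\begin{equation}\label{eq:near}
\bP(Z(p)\in\cR)\le\frac{C\,\bE|\cR|}{(1+m_2h/R)^{1/2}\,(1+m_3h/R)}+e^{-c/R}.
\end{equation}
If $h=\ell$, then, with $V$ as in \eqref{eq:V},
\begin{equation}\label{eq:far}
\bP(Z(p)\in\cR)\le\frac{C\,\bE|\cR|}{V}+e^{-c/R}.
\end{equation}
\end{lemma}

\begin{proof}
We may assume $\rho\ne1$. Place $\lfloor1/(4\ell)\rfloor$ disjoint square boxes of side $4\ell$, centered on the line $x=p$. The \emph{core} of the box centered at $(p,y)$ is $[p-\ell,p+h]\times[y-\ell,y+\ell]$. Call a box \emph{shielded} if it has no point outside its core. Boxes are shielded independently, with probability at least $e^{-16N\ell^2}\ge c$. So, except with probability $e^{-c/R}$, the number $n$ of shielded boxes is at least $c/R$.

Condition on the points outside the cores, and on the points in the cores of unshielded boxes. The shielded cores carry independent Poisson processes, each at distance more than $t$ from all other points. They contribute nothing to $Z(q)$ for $q\ge p+h$. Thus $\cR$ is now fixed, while $Z(p)$ is a fixed vector plus a sum of $n$ independent vectors with a common law $\mu$. It suffices to bound the largest atom of $\mu^{*n}$.

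An empty core contributes zero, so $\mu(0)\ge c$. Apply Lemma~\ref{lem:switch} with $v=\min\{1,h/R\}$. For each $H\in\cU$ we obtain two vectors that differ by $w_H$ and have $\mu$-mass at least $c\epsilon\lambda^{|H|}h/R=c\,m_{|H|}h$. The characteristic function $\varphi$ of $\mu$ therefore satisfies
\begin{align*}
1-|\varphi(\xi)|^2&=\sum_{a,a'}\mu(a)\mu(a')\big(1-\cos\langle\xi,a-a'\rangle\big)\\
&\ge c\sum_a\mu(a)\big(1-\cos\langle\xi,a\rangle\big)
\ \ge\ c\,h\sum_{H\in\cU}m_{|H|}\big(1-\cos\langle\xi,w_H\rangle\big).
\end{align*}
The last step uses $1-\cos(\alpha-\beta)\le2(1-\cos\alpha)+2(1-\cos\beta)$. For $\xi$ uniform on the torus, the angles $\langle\xi,w_H\rangle$ are independent and uniform modulo $2\pi$, because the $w_H$ are part of a lattice basis. Fourier inversion gives
\[
\sup_z\mu^{*n}(z)\le\prod_{H\in\cU}\frac1{2\pi}\int_{-\pi}^{\pi}e^{-c(m_{|H|}h/R)(1-\cos\alpha)}\dd\alpha
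\le C\prod_{k=2}^K(1+m_kh/R)^{-d_k/2}.
\]
Keeping the factors $k=2,3$ proves \eqref{eq:near}.

When $h=\ell$, the rescaled core contains all the configurations that define $\kappa(\rho)$. On these, $\zeta$ takes boundedly many values, each with $K_{2,3}$-coordinate $1$. If $m_*>0$, one such value $w_*$ has $\mu(w_*)\ge c\kappa(\rho)\lambda^5=c\,m_*R$. Together with the $w_H$, it is still part of a basis of $\mathbb Z^{\cH}$. The same calculation gains the factor $(1+m_*)^{-1/2}$, which proves \eqref{eq:far}.
\end{proof}

Both of our impossibility results come from the last lemma of this section.

\begin{lemma}[Too few fingerprints]\label{lem:converse}
Let $\delta=\delta_N\to0$. For $q\in[\delta,1-\delta]$, let $\Phi(q)$ be obtained by translating the points within distance $\delta$ of the line $x=q$ by $(-q,0)$ and applying a measurable map into a countable set. The map may depend on $N$ but not on $q$. Put
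\[
g=\int_{-2\delta}^{2\delta}\bP\big(\Phi(\tfrac12+h)=\Phi(\tfrac12)\big)\dd h .
\]
Suppose that the following hold along a subsequence.
\begin{enumerate}[label=\textup{(\roman*)},nosep]
\item With $\PP$-probability $1-o(1)$, $G_q\cong G_{q'}$ for all $q,q'$ with $\Phi(q)=\Phi(q')$.
\item There are deterministic sets $B$ with $\bP(\Phi(\frac12)\in B)\ge3/4$ and $|B|\,g\le C_0$, for a constant $C_0$.
\end{enumerate}
Then no estimator is consistent.
\end{lemma}

\begin{proof}
Under $\bP$, the process $\Phi$ is stationary with range of dependence $2\delta$. Let $\nu$ be its marginal law, and set
\[
g(z)=\int_{-2\delta}^{2\delta}\bP\big(\Phi(\tfrac12+h)=z\mid\Phi(\tfrac12)=z\big)\dd h,
\]
so that $\sum_z\nu(z)g(z)=g$. Call $z\in B$ \emph{good} if $\nu(z)\ge1/(4|B|)$ and $g(z)\le4g$. By Markov's inequality, the good values have total $\nu$-mass at least $1/4$. Each of them satisfies $g(z)\le16C_0\nu(z)$.

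Let $J=[0.2,0.3]$ and $J'=[0.7,0.8]$. Let $T_z$ and $T_z'$ be the Lebesgue measures of $\{q:\Phi(q)=z\}$ within $J$ and $J'$. They are independent and identically distributed, and for good $z$,
\[
\bE T_z=\nu(z)/10,\qquad \bE T_z^2\le\nu(z)^2+\nu(z)g(z)\le(1+16C_0)\nu(z)^2 .
\]
By the Paley--Zygmund inequality, $\bP(T_z\ge\nu(z)/20)\ge c_0$ for some $c_0=c_0(C_0)>0$. Hence $F=\sum_z\min\{T_z,T_z'\}$ satisfies $\bE F\ge c_0^2/80$. Since $F\le1$, \eqref{eq:depois} shows that $\EE F$ is bounded away from zero as well.

Fix locations for which the property in (i) holds. An estimator returns the same number for all boundaries $q$ with $\Phi(q)=z$, and this number is at distance at least $1/5$ from $J$ or from $J'$. Therefore
\[
\int_{J\cup J'}\PP_q\big(|\widetilde p_N-q|\ge1/5\big)\dd q\ge\EE F-o(1).
\]
For a consistent estimator, the left side would tend to zero by dominated convergence.
\end{proof}

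\section{Proof of Theorem~\ref{thm:sparse}}\label{sec:sparse}

(a) We have $m_*\le Cm_3$ and $m_k\le Cm_3$ for $3\le k\le K$. So $\Gamma\to\infty$ forces $m_3\to\infty$, and hence $m_2\to\infty$ and $\Delta=o(R)$. We shall use
\begin{equation}\label{eq:ratios}
\frac{m_3}R=\frac1\Delta,\qquad\frac{m_2}R=\frac1{\Delta\lambda},\qquad
\frac V\Gamma=\frac{\sqrt{(1+m_2)(1+m_3)}}R\ge\frac1{\Delta\sqrt\lambda}.
\end{equation}
If $|\widehat p_N-p|>M\Delta$, then $Z(q)=Z(p)$ for some $q$ with $|q-p|>M\Delta$. By reflection, it suffices to treat $q>p$.

Let $h=2^iM\Delta\le\ell$ with $i\ge0$. Lemma~\ref{lem:range}(ii) gives $\bE|Z([p+h,p+2h])|\le Ch/(\Delta\sqrt\lambda)$. So, by \eqref{eq:near},
\[
\bP\big(Z(p)\in Z([p+h,p+2h])\big)
\le\frac{Ch}{\Delta\sqrt\lambda}\Big(\frac{\Delta\lambda}h\Big)^{1/2}\frac\Delta h+e^{-c/R}
=\frac C{\sqrt{2^iM}}+e^{-c/R}.
\]
Since $m_3\le C/R$, there are $O(\log(1/R))$ such values of $i$. For the remaining $q$, Lemma~\ref{lem:range}(ii), \eqref{eq:far} and \eqref{eq:ratios} give
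\[
\bP\big(Z(p)\in Z([p+\ell,1])\big)\le C/\Gamma+e^{-c/R}.
\]
Summing these bounds, we find
\[
\bP\big(Z(p)\in Z([p+M\Delta,1])\big)\le C/\sqrt M+o(1).
\]
To return to $\PP$, cut $[p+M\Delta,1]$ into four intervals $I$ of length at most $1/4$. Each event $\{Z(p)\in Z(I)\}$ depends on a region of area at most $1/4+4\ell$, so \eqref{eq:depois} applies. This proves the error bound. Consistency follows because $\Delta\to0$ and $M$ is arbitrary.

\bigskip\noindent
(b) Pass to a subsequence on which $\Gamma$ is bounded. We apply Lemma~\ref{lem:converse} with $\Phi=Z$ and $\delta=\ell$. Let $\mathcal E$ be the event that every cluster has at most $K$ points. Counting trees on $K+1$ points gives $\PP(\mathcal E^c)\le CN\lambda^K\to0$. On $\mathcal E$, the census and the number of vertices determine $[G_q]$, so condition (i) holds.

We next show that $\epsilon m_6\to0$. By \eqref{eq:scales}, $\epsilon m_6=Rm_3^2$. If this stayed bounded away from zero along a further subsequence, we would have, up to constant factors,
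\[
m_3\gtrsim R^{-1/2},\qquad \lambda^3=Rm_3/\epsilon\gtrsim R^{1/2},\qquad m_4=\lambda m_3\gtrsim R^{-1/3}.
\]
Then $\Gamma\ge Rm_3^{1/2}m_4^3\gtrsim R^{-1/4}\to\infty$, a contradiction.

By Lemma~\ref{lem:range}(i), the coordinates of $Z(\frac12)$ outside $\cU\cup\{K_{2,3}\}$ therefore vanish with probability $1-o(1)$. Applying Chebyshev's inequality to the other coordinates, we find a set $B$ of size at most $CV$ that contains $Z(\frac12)$ with probability at least $3/4$.

To bound $g$, apply \eqref{eq:near} with $\cR=\{Z(\frac12+vR)\}$ and $h=vR/2$, for $0<v\le2\ell/R$. On this bounded range, $1+m_2v\ge c(1+m_2)v$ and $1+m_3v\ge c(1+(1+m_3)v)$. Hence
\[
g\le\frac{CR}{\sqrt{1+m_2}}\int_0^\infty\frac{\dd v}{\sqrt v\,(1+(1+m_3)v)}+CRe^{-c/R}
\le\frac{CR}{\sqrt{(1+m_2)(1+m_3)}},
\]
where the exponential term is absorbed because $m_2,m_3\le C/R$. Thus $|B|\,g\le C\Gamma$ is bounded, and condition (ii) holds.

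\bigskip\noindent
(c) On $\mathcal E$, the estimator has the form $T(Z(p))$, where the function $T$ depends on the locations. Let $J\subset[2\ell,1-2\ell]$ be an interval of length at most $1/4$, and put
\[
S_z=\{p\in J:\ Z(p)=z,\ |T(z)-p|\le\theta\Delta\}.
\]
The set of $p\in J$ at which the error is at most $\theta\Delta$ has measure
\[
\sum_z|S_z|\le|Z(J)|^{1/2}\Big(\sum_z|S_z|^2\Big)^{1/2}\le|Z(J)|^{1/2}\,\Xi^{1/2},
\]
where $\Xi$ is the area of $\{(q,q')\in J^2:Z(q)=Z(q'),\ |q-q'|\le2\theta\Delta\}$. By \eqref{eq:near} and \eqref{eq:ratios}, and since $e^{-c/R}\le CR\le C\sqrt\lambda$,
\[
\bE\,\Xi\le C\int_0^{2\theta\Delta}\Big(\sqrt{\Delta\lambda/h}+e^{-c/R}\Big)\dd h\le C\Delta\sqrt{\theta\lambda}.
\]
Also $\bE|Z(J)|\le C/(\Delta\sqrt\lambda)$. The Cauchy--Schwarz inequality and \eqref{eq:depois} now give
\[
\int_J\PP_p\big(|\widetilde p_N-p|\le\theta\Delta\big)\dd p\le C\theta^{1/4}+\PP(\mathcal E^c).
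\]
Four such intervals cover $[0,1]$ up to a set of measure $o(1)$. \qed

\section{Proof of Theorem~\ref{thm:perc}}

We use two facts about the component of a point added to a planar Poisson process of intensity $\lambda$, with connection radius $1$. For $\lambda>\lambda_c$, it is infinite with positive probability. For $\lambda<\lambda_c$, its size has an exponential tail \cite[Chapters 9 and 10]{Pen}. We also use the annular chord estimate of \cite{AM}: under a planar Poisson process of intensity $N$, the expected number of informative pairs crossing a vertical line is $\frac23N^2b=\frac23m_2$ per unit height.

\medskip\noindent
(a) Necessity follows from \cite{AM}, because our data are a function of theirs. So assume that $m_2\to\infty$. By passing to subsequences, we may assume that one of the following cases holds for all $N$, and we choose integers $r\ge L$ accordingly.
\begin{itemize}[nosep]
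\item Case 1: $\lambda\le N^{1/10}$. Take $r=L=\lceil N^{1/5}\rceil$.
\item Case 2: $\lambda>N^{1/10}$. Take $r=300$ and $L=1$.
\end{itemize}
In both cases $rt\to0$.

The \emph{profile} of a vertex in a graph is $(n_1,\dots,n_r)$, where $n_j$ is the number of vertices at graph distance $j$ from it. The vertex is \emph{heavy} if $1+\sum_jn_j\ge L$, or equivalently if its component has at least $L$ vertices. A profile is \emph{rare} if
\[
\prod_{j:\,n_j\ge1}(2\pi n_j)^{-1/2}\le N^{-7}.
\]
A vertex is \emph{near} $q$ if it is within distance $rt$ of the line $x=q$. A vertex that is not near $q$ has the same profile in $G_q$ as in $G_0$. Let $\mathcal Q$ be the set of $q\in N^{-3}\mathbb Z\cap[0,1]$ with $|q-p|>4rt$. We show that each of the next three statements holds with $\PP$-probability $1-o(1)$.

\medskip\noindent
\emph{Step 1. In $G_0$ and in $G_p$, every heavy vertex near $p$ has a rare profile.}

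In Case 1, Chernoff's bound shows that, with high probability, every disk of radius $8t\log N$ centered at a vertex holds fewer than $L$ points. A heavy vertex then has at least $8\log N$ nonzero entries in its profile, and $(2\pi)^{-4\log N}\le N^{-7}$.

In Case 2, tile each side of the line $x=p$ by a grid of cells with side lengths in $[R/8,R/4]$. With high probability, each cell holds at least $\lambda/128$ points. Two adjacent cells on the same side form a clique in both graphs. Start from the cell of a vertex near $p$, and move horizontally away from the line. The graph distance from the vertex to the current cell starts at $0$, changes by at most one per step, and eventually exceeds $r$. Hence $n_j+n_{j+1}\ge\lambda/128$ for $1\le j<r$. So at least $150$ entries are at least $\lambda/256$, and the product is $O(\lambda^{-75})=o(N^{-7})$.

\medskip\noindent
\emph{Step 2. For every $q\in\mathcal Q$, no rare profile occurs both near $p$ (in $G_0$ or $G_p$) and near $q$ (in $G_0$ or $G_q$).}

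Add a point to the Poisson process, and explore $G_0$ or $G_q$ from it breadth first. Given the first $j-1$ spheres, the $j$th sphere consists of the points in a known, unexplored region, so its size is Poisson. A Poisson variable of any mean equals $n\ge1$ with probability at most $(2\pi n)^{-1/2}$. Thus the added point has a prescribed rare profile with probability at most $N^{-7}$.

The profiles near $p$ and near $q$ depend on disjoint strips. By the Mecke formula, the statement fails with $\bP$-probability at most $|\mathcal Q|\,(2N)^2N^{-7}=O(N^{-2})$. Now use $\PP\le C\sqrt N\,\bP$.

\medskip\noindent
\emph{Step 3. Some informative pair crossing $p$ has an endpoint that is heavy in $G_0$.}

Let $\Sigma$ count the informative pairs crossing $p$ whose left endpoint is heavy in $G_0$ and has ordinate in $[1/4,3/4]$. Heaviness is decided within distance $rt$, is preserved when points are added, and holds for a point whose component in the whole-plane process is infinite. The Mecke formula therefore gives $\bE\Sigma\ge cm_2$.

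Split $\Sigma$ according to the position of the left endpoint, using horizontal slabs of height between $rt$ and $2rt$. Each summand is independent of all but boundedly many others. The $j$th summand is at most the corresponding count $Y_j$ without the heaviness condition, and
\[
\bE Y_j\le Cm_2rt,\qquad \bE Y_j^2\le(\bE Y_j)^2+\big(1+2\pi N(t^2-s^2)\big)\bE Y_j .
\]
Since $N(t^2-s^2)\le m_2/(NR)$ and $NR\to\infty$, we obtain
\[
\Var\Sigma\le C\sum_j\bE Y_j^2\le C\Big(m_2^2\,rt+m_2+\frac{m_2^2}{NR}\Big)=o(m_2^2).
\]
Chebyshev's inequality and \eqref{eq:depois} finish the step.

\medskip
Suppose that all three statements hold. Let $\mathcal S$ be the set of profiles of heavy vertices near $p$, in $G_0$ and in $G_p$. For this fixed set, the quantity
\[
\Psi(G)=\sum_x\deg_G(x)\,\1\{\text{the profile of $x$ in $G$ lies in }\mathcal S\}
\]
is an isomorphism invariant. Let $q\in\mathcal Q$. By Steps 1 and 2, the vertices near $q$ contribute to neither $\Psi(G_q)$ nor $\Psi(G_0)$. Hence $\Psi(G_q)=\Psi(G_0)$. On the other hand,
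\[
\Psi(G_p)-\Psi(G_0)=\sum_{x\text{ near }p}\Big(\deg_{G_p}(x)\1\{x\text{ heavy in }G_p\}-\deg_{G_0}(x)\1\{x\text{ heavy in }G_0\}\Big).
\]
One of $G_0$ and $G_p$ contains the other, so the nonzero terms all have the same sign. Step 3 provides a nonzero term. Thus $G_q\not\cong G_p$ for every $q\in\mathcal Q$.

Finally, with probability $1-O(1/N)$, the abscissae of the points are more than $N^{-3}$ away from each other and from $\{0,1\}$. Every $G_q$ then equals $G_{q'}$ for some $q'\in N^{-3}\mathbb Z\cap[0,1]$ with $|q-q'|\le N^{-3}$. So $|\widehat p_N-p|\le4rt+N^{-3}=o(1)$ with probability $1-o(1)$.

\bigskip\noindent
(b) Fix $\lambda_1$ with $\limsup\lambda_N<\lambda_1<\lambda_c$. Since $(Nt^2)^{3/2}\le\lambda^{3/2}+m_2/\sqrt N$, we have $Nt^2\le\lambda_1$ for large $N$. Consider the clusters $A$ that have at most $\log^2N$ points and contain an informative pair crossing $q$. Let $\Phi(q)$ be the multiset of the pairs $([G_q|_A],[G_0|_A])$ over these clusters. We apply Lemma~\ref{lem:converse} with $\delta=t(\log^2N+2)$.

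By the exponential tail and $\PP\le C\sqrt N\,\bP$, with high probability no cluster has more than $\log^2N$ points. In that case $\Phi(q)$ and $[G_0]$ determine $[G_q]$, so condition (i) holds.

The multiset $\Phi(q)$ can be encoded by a binary string of length at most $2\sum_A|A|^2$: for each cluster, list its size in unary and then its two adjacency matrices. If two adjacent points are added to the process, their cluster is the union of the clusters obtained by adding them one at a time. Its size therefore has a bounded second moment. The Mecke formula gives $\bE\sum_A|A|^2\le C_1m_2$, where $C_1$ depends only on $\lambda_1$. By Markov's inequality, $\Phi(\frac12)$ lies with probability at least $3/4$ in a set $B$ with
\[
|B|\le2^{8C_1m_2+1}.
\]
If $m_2\le c\log N$ with $c$ small enough, then $|B|\le2N^{1/4}$. Since $g\le4\delta=O(N^{-1/2}\log^2N)$, condition (ii) holds too. \qed

\section{Consequences and outlook}

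We now evaluate the thresholds in three regimes. Call the boundary \emph{estimable} if some estimator based on $\mathcal D_N^\circ$ is consistent.

\begin{corollary}[Special cases]\label{cor:cases}
\begin{enumerate}[label=\textup{(\alph*)}]
\item Let $R_N'=\rho R_N$ for a fixed $\rho\ne1$. The boundary is estimable if and only if $N^\gamma R_N\to\infty$, where
\[
\gamma=\frac{127}{229}\quad\text{for }0\le\rho<1,\qquad\qquad\gamma=\frac{66}{119}\quad\text{for }\rho>1 .
\]
\item Let $R_N=N^{-\alpha}$ and $|R_N'-R_N|=N^{-\beta}R_N$, with $\alpha>1/2$ and $\beta\ge1/100$. Put $e_k=k-(2k-1)\alpha-\beta$. The boundary is estimable if and only if
\begin{equation}\label{eq:polygon}
(e_3)_++\sum_{k\ge4}d_k\,(e_k)_+>2\alpha .
\end{equation}
\item Let $NR_N^2\to\lambda\in(0,\infty)$. For $\lambda>\lambda_c$, the boundary is estimable if and only if $N^2b_N\to\infty$. For $\lambda<\lambda_c$, it is not estimable if $N^2b_N\le c(\lambda)\log N$, and it is estimable if $N^2b_N\ge N^\eta$ for some $\eta>0$.
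\end{enumerate}
\end{corollary}

\begin{proof}
(a) Take $K=10$. Here $m_k\asymp N^kR^{2k-1}$. By Lemma~\ref{lem:five}(i), $m_*=0$ if $\rho<1$, and $m_*\asymp m_5$ if $\rho>1$. Put $d=20$ in the first case and $d=21$ in the second. Then
\begin{equation}\label{eq:exponent}
\Gamma^2\gtrsim R^2\,m_3\,m_4^6\,m_5^d\asymp N^{27+5d}R^{49+9d},
\end{equation}
and $\gamma=(27+5d)/(49+9d)$. If $N^\gamma R\to\infty$, use Theorem~\ref{thm:sparse}(a) along subsequences on which $\lambda$ is bounded, and Theorem~\ref{thm:perc}(a) along those on which $\lambda\to\infty$. Both concern the same estimator $\widehat p_N$, which is therefore consistent.

For the converse, note that $6/11<\gamma<5/9$. So when $R\asymp N^{-\gamma}$, we have $m_5\to\infty$ and $m_6\to0$, the bound \eqref{eq:exponent} is sharp up to constants, and $\Gamma=O(1)$. As $\Gamma$ increases with $R$, it is bounded along every subsequence with $R=O(N^{-\gamma})$. There $N\lambda^{10}\to0$, and Theorem~\ref{thm:sparse}(b) applies.

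\medskip\noindent
(b) Here $m_k\asymp N^{e_k}$. Take $K$ so large that $N\lambda^K\to0$ and $e_K<0$. By Lemma~\ref{lem:five}(iii), $m_*=O(N^{e_5-\beta})$. If $e_5\le\beta$, then $\Gamma\to\infty$ is equivalent to \eqref{eq:polygon}. If $e_5>\beta$, then $9\alpha<5-2\beta$, and so
\[
e_3+6e_4+20e_5-2\alpha=127-229\alpha-27\beta>(215\beta-2)/9>0 .
\]
In that case \eqref{eq:polygon} holds and $\Gamma\to\infty$.

\medskip\noindent
(c) The last claim is Theorem~\ref{thm:sparse}(a) with $K$ large. The others are Theorem~\ref{thm:perc}.
\end{proof}

With a known correspondence, the condition in (b) is simply $e_2>0$. Anonymization replaces this line by a polygonal curve with infinitely many sides, whose slopes are set by the numbers $d_k$. Two questions are left open.

\paragraph{The subcritical phase.}
For constant $\lambda<\lambda_c$, Corollary~\ref{cor:cases}(c) places the threshold for $N^2b_N$ between $c\log N$ and $N^{o(1)}$, but does not determine it. Components of unbounded size contribute there, so the answer should depend on how the law of a large subcritical cluster is spread over isomorphism classes. The threshold at $\lambda=\lambda_c$ is also unknown.

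\paragraph{Other radii.}
We have assumed that $R_N\to0$ and $R_N'=O(R_N)$. When $R_N=0$, every component is bipartite, so a different family of graphs must be counted. We expect further exponents to appear between that case and ours.

\begin{thebibliography}{99}\small

\bibitem{ABS} E. Abbe, F. Baccelli and A. Sankararaman, \emph{Community detection on Euclidean random graphs}, Inf. Inference \textbf{10} (2021), 109--160.

\bibitem{AM} T. Ameen and N. Maitra, \emph{Estimating community boundaries in geometric random graphs}, arXiv:2608.12054 (2026).

\bibitem{AZ} A. Atminas and V. Zamaraev, \emph{On forbidden induced subgraphs for unit disk graphs}, arXiv:1602.08148 (2016).

\bibitem{Bol} B. Bollob\'as, \emph{Distinguishing vertices of random graphs}, Ann. Discrete Math. \textbf{13} (1982).

\bibitem{DDHM} V. Dani, J. D\'iaz, T. P. Hayes and C. Moore, \emph{Reconstruction of random geometric graphs: breaking the $\Omega(r)$ distortion barrier}, arXiv:2107.14323 (2021).

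\bibitem{DG} M. H. DeGroot and P. K. Goel, \emph{Estimation of the correlation coefficient from a broken random sample}, Ann. Statist. \textbf{8} (1980), 264--278.

\bibitem{DMM} J. D\'iaz, C. McDiarmid and D. Mitsche, \emph{Learning random points from geometric graphs or orderings}, arXiv:1809.09879 (2018).

\bibitem{GJ} J. Gaudio and A. Jin, \emph{Exact recovery in the geometric hidden community model}, arXiv:2601.17591 (2026).

\bibitem{Hal} G. Hal\'asz, \emph{Estimates for the concentration function of combinatorial number theory and probability}, Period. Math. Hungar. \textbf{8} (1977), 197--211.

\bibitem{HJLL} D. Huang, A. Jiao, S. Li and Z. Li, \emph{Graph matching in random geometric graphs I: efficient algorithms}, arXiv:2610.16675 (2026).

\bibitem{LP} G. Last and M. Penrose, \emph{Lectures on the Poisson Process}, Cambridge University Press, 2018.

\bibitem{NS} A. Narayanan and V. Shmatikov, \emph{De-anonymizing social networks}, IEEE Symposium on Security and Privacy (2009), 173--187.

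\bibitem{Pen} M. Penrose, \emph{Random Geometric Graphs}, Oxford University Press, 2003.

\bibitem{PP} M. Penrose and Y. Peres, \emph{Local central limit theorems in stochastic geometry}, Electron. J. Probab. \textbf{16} (2011), 2509--2544.

\bibitem{UHV} J. Unnikrishnan, S. Haghighatshoar and M. Vetterli, \emph{Unlabeled sensing with random linear measurements}, IEEE Trans. Inform. Theory \textbf{64} (2018), 3237--3253.

\bibitem{WWXY} H. Wang, Y. Wu, J. Xu and I. Yolou, \emph{Random graph matching in geometric models: the case of complete graphs}, arXiv:2202.10662 (2022).

\end{thebibliography}

\end{document}
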